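# Conditional lower bounds for nonconvex quadratic programs and bimatrix games with high constraints-to-variables ratio

Claude

*Autonomous unpublished manuscript*

Adler and Shamir used random sampling to reduce a convex program with $d$ variables and $n$ constraints to $O(d\log n)$ subproblems with $O(d^2)$ constraints each. We ask whether a comparable speedup is possible for nonconvex quadratic programs, if only a Karush–Kuhn–Tucker (KKT) point is required. If the End-of-Metered-Line problem needs time exponential in its circuit size, the answer is negative: the exponent in the running time of every algorithm must grow linearly with $d$. The same holds for Nash equilibria of $d\times n$ games, under the corresponding assumption for End-of-Line. Both results follow from unconditional reductions which encode a circuit of size $s$ in $O(k)$ variables and $(s2^{s/k})^{O(1)}$ constraints, for any $k\le s$. Randomization does give a weaker speedup. For fixed $d$ and a bounded nondegenerate feasible region, a KKT point can be found in $O(n^{1+\lfloor d/2\rfloor/2})$ expected arithmetic operations.

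*Key words:* Quadratic programming, linear complementarity, bimatrix games, fixed dimension, randomized algorithms, complexity.

## 1. Introduction

Our subject is *nonconvex quadratic programming* when the number of linear constraints $n$ far exceeds the number of variables $d$. We ask whether the speedup known for convex problems of this shape survives the loss of convexity, if one settles for a KKT point.

Adler and Shamir [1], extending Clarkson [7], reduce a nondegenerate convex program to an expected $O(d\log n)$ subproblems with $O(d^2)$ constraints. They verify their assumptions for quadratic programs through the associated linear complementarity problem, whose matrix is positive semidefinite. Gärtner et al. [9] carried the method over to P-matrix problems, which have no objective function.

It is natural to try the method on two other classical complementarity problems which are always solvable: the KKT conditions of an indefinite quadratic on a polytope, and the equilibrium conditions of a $d\times n$ game. Much of what the scheme uses is still present. A KKT point is certified by at most $d$ constraints, and a KKT point of a subproblem which violates no constraint solves the full problem.

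Known hardness results do not settle the question. *Global* optimization is hard with the dimension as a parameter [13], but a KKT point need not be even a local optimum. Finding a KKT point is CLS-complete [8], and finding a Nash equilibrium is PPAD-complete [6]. Those reductions use at least one variable per gate, so they leave open a running time such as $d^{O(d)}n$. Hermelin et al. [11] treat $d\times n$ games with few distinct payoff values by grouping columns, which gives a fixed-parameter algorithm when both matrices have few values. We know of no earlier lower bound for either of our problems in which the exponent grows with $d$.

We reduce the standard complete problems for CLS and PPAD to these two problems, with a free trade-off between variables and constraints. If the corresponding complete problem needs time exponential in its circuit size, then every algorithm needs time

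$$L^{\Omega(d)}$$

on inputs of length $L$, for every large fixed $d$. Without any hypothesis, a scheme like that of [1] would solve the complete problem in time $2^{O(\sqrt s\log s)}$ on circuits of size $s$. The row player's payoffs in our games are 0 and 1, so under the hypothesis it is not enough that her matrix alone has few values.

Several ingredients are borrowed. Computing and then erasing a circuit evaluation is Bennett's method [5], and locally checkable versions of End-of-Line appear in [4]. Representing a large alphabet by points in convex position is standard in lower bounds such as [13]. The passage from labeled polytopes to games follows [15]. Quadratic penalties with a small perturbation are used in [8], and homogeneous quadratics on cones are used in [2] for local minima. What we add is a way to trace all the lines of an instance as curves in a polytope of small dimension, and a perturbed homogenization which removes every KKT point not belonging to the end of a line.

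Section 2 defines the problems and constructs the curves. Section 3 gives the two reductions. Section 4 derives the lower bounds and a randomized algorithm, and Section 5 lists what remains open.

## 2. The problem and some preliminary constructions

We consider

$$(\mathrm{QP})\qquad \text{minimize } f(x)=\tfrac12x^THx+c^Tx\quad\text{subject to } Ax\le b .$$

Here $x\in\mathbb R^d$, $A$ has $n$ rows and $H$ is symmetric. The data are rational of total length $L$, and the feasible region is nonempty and bounded. A point $x$ of a polytope is *stationary* for $f$ if $\nabla f(x)^T(x'-x)\ge0$ for every $x'$ in the polytope. By Farkas' lemma, these are the KKT points.

An instance of **End-of-Line** consists of Boolean circuits $\mathrm{succ},\mathrm{pred}:\{0,1\}^N\to\{0,1\}^N$ with fan-in at most two. Its size $s$ is the total number of inputs and gates. There is an edge $v\to v'$ if $v\ne v'$, $\mathrm{succ}(v)=v'$ and $\mathrm{pred}(v')=v$. An *end* is a vertex incident with exactly one edge. The vertex $0$ is an end with an outgoing edge, and another end is sought.

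In **End-of-Metered-Line**, a specified prefix of $v$ is read as an integer $\mathrm{lev}(v)$, and an edge must also satisfy $\mathrm{lev}(v')=\mathrm{lev}(v)+1$. The first problem is complete for PPAD and the second for CLS [10, 12]. The lower bounds of Section 4 use the following hypotheses.

(H1) For some $\delta>0$, no randomized algorithm solves End-of-Line with probability at least $1/2$ in time $O(2^{\delta s})$.

(H2) The same holds for End-of-Metered-Line.

(H1) is a randomized form of the exponential time hypothesis for PPAD of [4], without its polylogarithmic allowance in the exponent. (H2) is the analogue for CLS, and is the stronger assumption.

Fix an instance and an integer $1\le k\le s$, and put $r=8k$. Through Section 3, *polynomial* means $(s2^{s/k})^{O(1)}$, with an absolute constant in the exponent. The letter $M$ denotes sufficiently large numbers of polynomial length.

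The first proposition turns the instance into a program for $r$ counters.

**Proposition 2.1.** *One can compute in polynomial time integers $m,T,J$ of polynomial magnitude and, for each $t=0,\dots,T-1$:*

- *a step $g_t(z)=z+\gamma_t(z)e_{i_t}$ on $\mathbb Z_m^r$, where $\gamma_t(z)\in\{0,1\}$ depends on at most two counters, both different from $z_{i_t}$;*
- *a list of $J$ tests, each depending on at most five counters.*

*The sets $W_t$ of configurations passing all tests of list $t$ have the following properties.*

(i) *$g_t(W_t)=W_{t+1}$ for $t<T-1$, and $g_{T-1}$ is the identity.*

(ii) *Each vertex $v$ has a configuration $z(v)$, from which $v$ can be read. $W_0$ consists of the $z(v)$ for which $v$ has an outgoing edge, and $W_{T-1}$ of those for which $v$ has an incoming edge. Each $z(v)$ fails at most one test in each of these two lists. If $v\to v'$, the steps carry $z(v)$ to $z(v')$.*

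(iii) *In the metered case, for each $t$ there is an affine function $\Lambda_t$ of the counters moved by neither step $t-1$ nor step $t$ (mod $T$), which equals $\mathrm{lev}(v)$ on the configuration reached from $z(v)\in W_0$ after $t$ steps. Also $\Lambda_0(z(v))=\mathrm{lev}(v)$ for all $v$.*

**Proof.** Build a circuit $C$ with $O(s)$ nodes which computes $\mathrm{succ}(v)$, $\mathrm{pred}(v)$ and two bits *out* and *in*, telling whether $v$ has an outgoing and an incoming edge. Put the level bits of the input, in order, in one class. Color the other nodes greedily with three colors, so that no gate has the color of one of its arguments.

Cut each of the four classes into $k$ consecutive groups of at most $\lceil |C|/k\rceil$ bits. Store each group in binary in a counter, with $m=2^{\lceil |C|/k\rceil}$. Take two copies of these $4k$ counters, called banks I and II. Every list will test that unused bits are zero. In $z(v)$, bank I holds the evaluation of $C$ on $v$ and bank II is zero.

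The program has six stages, each treating one bit at a time.

1. Set the inputs of II to the succ outputs of I.
2. Evaluate the gates of II in topological order.
3. Clear the gates of I in reverse order.
4. Clear the inputs of I, which equal the pred outputs of II.
5. Set each bit of I to the corresponding bit of II.
6. Clear each bit of II, which equals the corresponding bit of I.

Run it from every $z(v)$ with *out* $=1$. At any moment, the configurations reached are exactly those satisfying two kinds of conditions. First, one bank has all its gates correct and a flag equal to 1. This is bank I with *out* in stages 1–2, bank II with *in* in stages 3–5, and bank I with *in* in stage 6. Second, each bit of the other bank is zero if it is currently unset or cleared, and otherwise equals the function of at most two bits prescribed by the program. Each condition involves at most three bits, and we take them as the tests.

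On these configurations a bit operation adds $\pm2^j\gamma(z)$ to one counter $z_i$, where $\gamma$ depends on at most two other counters. Replace it by $(\pm2^j\bmod m)$ unit steps. After $u$ of them, use the previous tests composed with $z\mapsto z-u\gamma(z)e_i$; these depend on at most five counters. Add an idle step after each stage, and pad the lists with trivial tests. This gives (i) and (ii).

Bank II rests from the idle step after stage 2 through the idle step after stage 5. Bank I rests from the latter idle step, cyclically, through the former. Any two consecutive steps lie in one of these periods. The resting bank holds the evaluation on $v$ or on $v'$, and $\mathrm{lev}(v')=\mathrm{lev}(v)+1$. Its level counters therefore give $\Lambda_t$. □

We now let the program run continuously. Dial $0$, the *clock*, has $\mu_0=8T$ positions, and dials $j=1,\dots,r$ have $\mu_j=8m$ positions. In the torus $\mathbb T=\prod_{j=0}^r\mathbb R/\mu_j\mathbb Z$, the *strand* $(t,z)$ is the segment

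$$p_0=8t+u,\qquad (p_1,\dots,p_r)=8z+\tfrac72\mathbf 1+u\gamma_t(z)e_{i_t},\qquad 0\le u\le8 .$$

For fixed $t$ and $u$ the point determines $z$, and each $g_t$ is a permutation. So the strands join into disjoint closed curves, whose union we call $\Gamma$. A point of $\Gamma$ has at most one integer coordinate.

A grid point $a\in\prod\mathbb Z_{\mu_j}$ with $a_0=8t+u$, $0\le u\le7$, *reads* a configuration $z$ as follows. For $j\ne i_t$ put $a_j'=a_j$ and $z_j=\lfloor a_j'/8\rfloor$. This determines $\gamma_t$. For $j=i_t$ put $a'_j=(a_j-u\gamma_t)\bmod 8m$ and $z_j=\lfloor a'_j/8\rfloor$. Define

$$\psi_j(a)=(a_j'\bmod 8)-\tfrac72,\qquad j=1,\dots,r .$$

We also define $r+J$ *alarms* $\chi_l$, with values $2$ and $-1$. For $j\le r$, $\chi_j(a)=2$ exactly when $|\psi_j(a)|>2$. For $l\le J$, $\chi_{r+l}(a)=2$ exactly when $z$ fails test $l$ of list $t$. On any three consecutive clock positions, each of these functions depends on at most 14 other dials.

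For $D\in\{2,6\}$ let

$$K=\prod_{j=0}^r\operatorname{conv}\{(a,a^2,\dots,a^D): a=0,\dots,\mu_j-1\}.$$

This polytope has polynomially many facets, and its vertices are the grid points. An *arc* $E$ of a dial is a set of two cyclically consecutive positions or, if $D=6$, of two or three.

Every arc spans a simplex face of its factor. Indeed, there is an affine function $\sigma_E$ which vanishes on $E$ and is at least 1 at all other positions. It is given by $\prod_{a'\in E}(a-a')^2$ for $D=6$, and by $\pm\prod_{a'\in E}(a-a')$ for $D=2$.

A *box* is a product of such faces, one for each dial, and a *cell* is a box all of whose factors are edges. We identify $\mathbb T$ with the union of the cells. The next proposition extends our functions convexly to $K$.

**Proposition 2.2.** *Let $\varphi$ be $\pm\psi_j$ or an alarm. One can compute in polynomial time a maximum $\hat\varphi$ of affine pieces such that, if $\varphi$ agrees with an affine function on the vertices of a box, then $\hat\varphi$ equals that function on the box. For $D=2$, only one piece attains the maximum in the relative interior of such a box.*

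**Proof.** For each clock arc, fix a set of at most 14 other dials on which $\varphi$ depends there. Consider each choice of arcs for these dials such that $\varphi$ agrees with an affine function $\lambda$ on the product of the chosen arcs. Include the piece $\lambda-M\sum_E\sigma_E$, where the sum is over the chosen arcs, the clock arc among them. Include also the constant $-4$.

Every piece is at most $\varphi$ at all grid points, and strictly less at grid points outside its arcs. On a box where $\varphi$ is affine, all pieces are therefore at most that affine function, and the box's own piece equals it. For $D=2$ every other piece is strictly smaller at some vertex of the box, hence throughout its relative interior. □

Put $G=\max_l\hat\chi_l$. For $p\in\Gamma$, let $B(p)$ be the set of grid points within distance 1 of $p$ on every dial. The following proposition shows that our functions single out the curves and the ends.

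**Proposition 2.3.**

(i) *Let $p\in\Gamma$, and parametrize its curve near $p$ by the clock, as $\pi(\theta)$. On $B(p)$ every alarm depends on $a_0$ alone, and $\psi_j(a)=a_j-\pi_j(a_0)$ in local coordinates. Hence $\hat\psi_j(p)=\widehat{-\psi_j}(p)=0$.*

(ii) *Let $p\in\mathbb T$ and $G(p)\le0$. Suppose that for each $j$, either $\hat\psi_j(p)=0$, or both $\hat\psi_j(p)\le0$ and $\widehat{-\psi_j}(p)\le0$. Then $p\in\Gamma$.*

(iii) *$G$ has one zero on $\Gamma$ for each end $v$, and no others. Its counter dials are at $8z(v)+\frac72\mathbf 1$. Its clock is at $-1/3$ if $v$ has an outgoing edge, and at $-2/3$ otherwise. Exactly one $\hat\chi_l$ vanishes there, and $G$ changes sign along the curve.*

**Proof.** (i) For $a\in B(p)$ we have $|a_j-\pi_j(a_0)|\le2$. By the definitions, $a$ reads the configuration of the curve's strand at clock position $a_0$, and $\psi_j(a)=a_j-\pi_j(a_0)$. So the first $r$ alarms equal $-1$, and the others depend only on $a_0$. A sum of functions of single dials is affine on any box. Apply Proposition 2.2 to a cell containing $p$.

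(ii) Take a cell containing $p$, with clock edge in $[8t,8t+8]$. Either assumption implies that if $\psi_j$ is affine on this cell, its interpolant vanishes at $p$.

For $j\ne i_t$ we have $\psi_j=(a_j\bmod 8)-\frac72$ on the cell. If the edge of dial $j$ had residues 7 and 0, then $\hat\chi_j$ would equal 2 on the cell, contrary to $G(p)\le 0$. So $p_j\equiv\frac72\pmod 8$. Thus these $z_j$, and with them $\gamma=\gamma_t$, are constant on the cell.

For $i=i_t$ we then have $\psi_i=((a_i-u\gamma)\bmod 8)-\frac72$ with $u=a_0-8t$, a formula valid also for $u=8$. The integer $a_i-u\gamma$ takes at most three consecutive values on the cell. If it passed from residue 7 to residue 0, all its residues would lie in $\{6,7,0,1\}$, and $\hat\chi_i$ would equal 2. So $\psi_i$ is affine, and $p_i-(p_0-8t)\gamma\equiv\frac72\pmod 8$. Hence $p\in\Gamma$.

(iii) By (i), each $\hat\chi_l$ is linear in the clock along a curve, between consecutive integer clock positions. Call such a position $8t+u$, $0\le u\le 7$, *valid* if the curve's configuration there lies in $W_t$.

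Between two valid positions, $G=-1$. At fraction $\alpha$ of the way between two invalid ones, $G\ge\max(2-3\alpha,\,3\alpha-1)\ge\frac12$. By Proposition 2.1, validity changes only between clock positions $-1$ and $0$, and does so exactly when the configuration is $z(v)$ for an end $v$. Then a single alarm passes linearly between $2$ and $-1$. □

We call the zeros in (iii) *terminals*, and write $p^0$ for the terminal of the vertex $0$. The set $Z=\{p\in\Gamma:G(p)\le0\}$ is a union of disjoint curves whose endpoints are the terminals.

Finally, we need a general fact about small perturbations of a quadratic.

**Proposition 2.4.** *Let $q$ be a quadratic which is nonnegative on a polytope $\Pi$, and let $\ell$ be affine, with rational data of total length $L_0$. There is $\Delta=2^{L_0^{O(1)}}$ with the following property. Suppose $y$ is stationary for $q+\nu\ell$, with $|\nu|\le1/\Delta$ and $q(y)\le1/\Delta$. Then there is $\bar y\in\Pi$ with $q(\bar y)=0$ and $\|y-\bar y\|\le\Delta|\nu|$, such that $\bar y+\alpha(y-\bar y)$ is stationary for $q+\alpha\nu\ell$ for all $\alpha\in[0,1]$.*

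**Proof.** Assume $\nu\ge0$; the other case is symmetric. Let $I$ be the set of constraints tight at $y$. Consider the pairs $(y',\nu')\in\Pi\times[0,1]$ for which $I$ is tight at $y'$ and $-\nabla(q+\nu'\ell)(y')$ lies in the cone of the outer normals of $I$. They form a polytope of stationary pairs, whose vertices have length $L_0^{O(1)}$ [16, Ch. 10].

Write $(y,\nu)$ as a convex combination of these vertices. Those with $\nu'>0$ have total weight at most $2^{L_0^{O(1)}}\nu<1$. Normalizing the rest gives a point $(\bar y,0)$ of the polytope with $\|y-\bar y\|\le2^{L_0^{O(1)}}\nu$.

On the face $\nu'=0$ the function $q$ is constant, since

$$q(y'')-q(y')=\tfrac12\bigl(\nabla q(y')+\nabla q(y'')\bigr)^T(y''-y')=0 .$$

So $q(\bar y)$ is a value at a vertex, and is either zero or at least $2^{-L_0^{O(1)}}$. For large enough $\Delta$ it must be zero, since $\bar y$ is close to $y$. The last assertion follows by convexity. □

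## 3. The reductions

We start with games, for which polygons suffice.

**Theorem 3.1.** *Given an End-of-Line instance of size $s$ and an integer $1\le k\le s$, one can construct in time $(s2^{s/k})^{O(1)}$ a bimatrix game with $16k+2$ rows, such that an end other than $0$ can be read from any of its Nash equilibria. The row player's payoffs are 0 and 1.*

**Proof.** Take $D=2$ and $d=2r+2$, and let

$$X=\{p\in K:\ \hat\psi_j(p)\le0\ (j=1,\dots,r),\ G(p)\le0\}\subset\mathbb R^d .$$

Give its linear inequalities $d$ labels: one for the edges of each of the $r+1$ polygons, one for the pieces of each $\hat\psi_j$, and one for all pieces of $G$. Call a point of $X$ *completely labeled* if some inequality of every label is tight there. Such a point lies in $\mathbb T$ and has $\hat\psi_j=0$ and $G=0$. By Proposition 2.3, the completely labeled points are exactly the terminals.

The point $p^0$ is in the relative interior of a cell. By Propositions 2.2 and 2.3, exactly one inequality of each label is tight there. These are linearly independent: the polygon edges determine the affine hull of the cell, the $\psi_j$ fix the counter dials, and the alarm fixes the clock. Taking their slacks as coordinates gives

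$$X=\{x\ge0:\ b_j^Tx\le1,\ j=1,\dots,n\},$$

where $x_i\ge0$ has label $i$ and $p^0$ is the origin.

In the game, column $j$ has payoff vector $b_j$ for the column player. It pays the row player 1 in the row which is the label of inequality $j$, and 0 elsewhere.

Let $(\xi,\eta)$ be an equilibrium. Since $X$ is bounded, $\max_jb_j^T\xi>0$, so $x=\xi/\max_jb_j^T\xi$ is a nonzero point of $X$. If $x_i>0$, then row $i$ is a best response and has positive payoff. So some column $j$ with label $i$ is played. That column is a best response, whence $b_j^Tx=1$. Thus $x$ is completely labeled, and is a terminal other than $p^0$. □

For quadratic programs we take a metered instance and $D=6$. Consider a point of $Z$ with clock position $\theta\in[-1,8T-1]$. At clock position 0 of the same lap, its curve has configuration $z(v)$ for some $v$. Give the point the *time*

$$\tau=8T\,\mathrm{lev}(v)+\theta .$$

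Levels increase by one along edges, so time increases continuously along $Z$ at the rate of the clock. It is at least $-1/3$, with equality at $p^0$. Let $\tilde Z$ be the set of points of $Z$ paired with their times, and let $y^0=(p^0,-1/3)$. We call the endpoints of $\tilde Z$ terminals too.

The next proposition makes $\tilde Z$ the zero set of a quadratic, in such a way that a slight tilt creates no stationary point along the interior of a curve.

**Proposition 3.2.** *One can compute in polynomial time a polytope $\Pi\subset\mathbb R^{48k+7}$, a quadratic $q$ and an affine function $\ell$ with the following properties.*

(a) *$q\ge0$ on $\Pi$, and its zero set in $\Pi$ is $\tilde Z$.*

(b) *$y^0$ is a vertex of $\Pi$, $\ell(y^0)=0$, and $\ell\ge4$ at all other vertices.*

(c) *Suppose a sequence of pairs $(y,\nu)$, with $\nu\ne0$ and $y$ stationary for $q+\nu\ell$, converges to $(\bar y,0)$ with $\bar y\in\tilde Z$. Then $\bar y$ is a terminal. If $\bar y=y^0$, then eventually $\nu>0$.*

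**Proof.** *The polytope.* Let $E$ be a clock arc of three positions, and choose $t$ with its middle position in $[8t-4,8t+3]$. A resting counter has first coordinate $8z_j+\frac72$ in $K$. So Proposition 2.1(iii) gives an affine function $\lambda_E$ which equals the time at every point of $Z$ where $\sigma_E=0$. Let $\Pi$ consist of the pairs $(p,\tau)$ with $p\in K$ and

$$\hat\psi_j\le0,\qquad \widehat{-\psi_j}\le0,\qquad G\le0,\qquad \tau\ge-\tfrac13,\qquad |\tau-\lambda_E|\le M\sigma_E$$

for all $j$ and all such $E$.

The set $\tilde Z$ consists of straight segments whose endpoints have clock positions in $\frac16\mathbb Z$. At those endpoints $\sigma_E$ is zero or at least $1/6$. Hence $\tilde Z\subset\Pi$ for large $M$.

*The quadratic.* For positions $a,a'\in\{0,\dots,\mu_j-1\}$ put

$$\kappa_j(a,a')=(a-a')^2\bigl((a-a')^2-1\bigr)\bigl((\mu_j-1)^2-(a-a')^2\bigr).$$

This is nonnegative, and vanishes exactly when the positions are equal or cyclically adjacent. It has degree six in each argument, so it extends to a symmetric bi-affine function on factor $j$ of $K$. Let $q=\sum_j\kappa_j(p^{(j)},p^{(j)})$, where $p^{(j)}$ is the component of $p$ in that factor.

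Expanding each component as a convex combination of vertices shows that $q\ge0$ on $K$, with equality exactly on $\mathbb T$. Proposition 2.3(ii) and the constraints on $\tau$ now give (a).

*Local structure.* For $\bar y=(\bar p,\bar\tau)\in\tilde Z$, let $\Phi$ be the face of $\Pi$ on which the linear function with coefficients $\nabla q(\bar y)$ is minimal. We have

$$\nabla q(\bar y)^T(y-\bar y)=2\sum_j\kappa_j(\bar p^{(j)},p^{(j)})\ge0 ,$$

with equality exactly when $p$ lies in the box spanned by $B(\bar p)$. On that box, by Proposition 2.3(i), the constraints of $\Pi$ include $r+1$ independent affine equations: $\psi_j=0$ for all $j$, and $\tau=\lambda_E$ for a suitable $E$. There are two cases.

(1) No coordinate of $\bar p$ on the torus is an integer. Then the box is a cell, and $\Phi$ is a segment of $\tilde Z$. It has $\bar y$ in its relative interior unless $\bar y$ is a terminal, in which case $\bar y$ is an endpoint.

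(2) One dial is at an integer position $a$. Then $\bar y$ is not a terminal, and $\Phi$ has dimension at most two. It contains short segments of $\tilde Z$ leaving $\bar y$ forwards and backwards, with directions $u_+$ and $u_-$. Near $\bar y$ it therefore consists of the points $\bar y+\alpha u_++\beta u_-$ with $\alpha,\beta\ge0$, where $\alpha$ and $\beta$ are the barycentric weights of positions $a+1$ and $a-1$. There $q=c\,\alpha\beta$, with $c>0$.

*The tilt.* By case (1), $y^0$ is a vertex. The sum of the slacks of the inequalities tight at $y^0$ is positive at all other vertices. Scale it by a number of polynomial length so that it is at least 4 there, and add $M(\tau+\frac13)$. The result $\ell$ satisfies (b), and for large $M$ it increases strictly along $\tilde Z$.

*Proof of* (c). A stationary point minimizes over $\Pi$ the linear function given by its gradient. When that gradient is close enough to $\nabla q(\bar y)$, all minimizers lie in $\Phi$. So eventually $y\in\Phi$.

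In case (1), $q+\nu\ell$ is strictly monotone on $\Phi$. Then $y$ is an endpoint of $\Phi$, namely the backward one if $\nu>0$ and the forward one if $\nu<0$. This gives both assertions.

In case (2), let $\ell_+>0>\ell_-$ be the slopes of $\ell$ along $u_+$ and $u_-$. Stationarity requires

$$c\beta+\nu\ell_+\ge0\ \text{ (equality if $\alpha>0$)},\qquad c\alpha+\nu\ell_-\ge0\ \text{ (equality if $\beta>0$)}.$$

If $\nu>0$, the first condition forces $\alpha=0$, and the second fails. If $\nu<0$, the second forces $\beta=0$, and the first fails. So case (2) cannot occur. □

Away from $\tilde Z$ the function $q$ may have many stationary points which tell us nothing. We remove them all by passing to a pyramid over $\Pi$.

**Theorem 3.3.** *Given an End-of-Metered-Line instance of size $s$ and an integer $1\le k\le s$, one can construct in time $(s2^{s/k})^{O(1)}$ a problem* (QP) *with $48k+8$ variables, such that an end other than $0$ can be read from any of its KKT points.*

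**Proof.** Write $\Pi=\{y:Ay\le b\}$. The feasible region is the pyramid

$$\{(w,x):\ 0\le w\le1,\ Ax\le wb\}=\{(w,wy):\ 0\le w\le1,\ y\in\Pi\}.$$

For a sufficiently small $\varepsilon>0$ of polynomial length, the objective is

$$f=w^2q(y)+\varepsilon\bigl[w(\ell(y)-1)-2w^2\ell(y)\bigr].$$

This is a polynomial of degree two in $(w,x)$.

The apex is not stationary, because the derivative towards $(1,y^0)$ is $-\varepsilon$. Let $(w,wy)$ be stationary, with $w>0$. Varying $y$ shows that $y$ is stationary on $\Pi$ for $q+\nu\ell$, where

$$\nu=\varepsilon(1/w-2).$$

Varying $w$ shows that

$$2wq(y)+\varepsilon\bigl[(1-4w)\ell(y)-1\bigr]\le0,\quad\text{with equality if } w<1. \tag{$*$}$$

*Claim: $\nu>0$ and $\ell(y)<2$ cannot both hold.* Suppose they do. By (b), $y^0$ has weight more than $1/2$ in any expression of $y$ as a convex combination of vertices. So $2y-y^0\in\Pi$, and

$$\nabla q(y)^T(y-y^0)=\tfrac12q(2y-y^0)\ge0 .$$

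Stationarity gives $\nabla q(y)^T(y-y^0)+\nu\ell(y)\le0$. Hence $\ell(y)=0$ and $y=y^0$. Since $\nu>0$ means $w<1/2$, equality holds in $(*)$, which now reads $-\varepsilon=0$. This proves the claim.

If $w<1/8$, then $\nu>0$ and $(*)$ gives $\ell(y)<2$, contrary to the claim. So $w\ge1/8$, and therefore

$$|\nu|\le6\varepsilon,\qquad q(y)\le\varepsilon\bigl(4+2\max\nolimits_\Pi\ell\bigr).$$

Proposition 2.4 gives a point $\bar y\in\tilde Z$ within distance $6\varepsilon\Delta$ of $y$, and a segment of stationary pairs from $(y,\nu)$ to $(\bar y,0)$.

If $\nu=0$, then $w=1/2$ and $y=\bar y$, so $(*)$ gives $\ell(y)=-1$, which is impossible. Thus $\nu\ne0$, and $\bar y$ is a terminal by (c). If $\bar y=y^0$, then $\nu>0$ by (c), and $\ell(y)<2$ because $y$ is close to $y^0$. This contradicts the claim.

So $\bar y$ is the terminal of an end $v\ne0$. Rounding the counter coordinates of $y=x/w$ gives $z(v)$. □

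## 4. Complexity results for quadratic programs and games

The lower bounds follow by choosing $k$. We first keep the dimension fixed.

**Corollary 4.1.** *Under* (H2) *there is $c>0$ such that, for every sufficiently large fixed $d$, no randomized algorithm finds KKT points of problems* (QP) *with at most $d$ variables in expected time $O(L^{cd})$. Under* (H1) *the same holds for Nash equilibria of games with at most $d$ rows. In particular, under the respective hypothesis, no algorithm runs in time $g(d)\,n^{o(d)}L^{O(1)}$ for any function $g$.*

**Proof.** Take $k=\lfloor(d-8)/48\rfloor$, which is at least $d/50$ for large $d$. Apply Theorem 3.3 or 3.1, and stop the algorithm after twice its time bound. When $cd\ge1$, construction, solution and decoding together take time

$$(s2^{s/k})^{O(cd)}=s^{O(d)}\,2^{O(cs)},$$

with absolute constants. For small $c$ this contradicts the hypothesis. □

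Schemes with small subproblems can be excluded under a much weaker assumption.

**Corollary 4.2.** *Suppose a randomized scheme finds KKT points of* (QP) *in expected time $L^{O(1)}$, using an arbitrary KKT solver for subproblems with $(d\log n)^{O(1)}$ constraints. Then End-of-Metered-Line is solvable in expected time $2^{O(\sqrt s\log s)}$. A corresponding scheme for $d\times n$ games, using subgames with that many columns, gives the same bound for End-of-Line.*

**Proof.** A subproblem is solved by trying each set of at most $d$ constraints as the support of the multipliers, with one linear program per set. A subgame is solved by trying all row supports and all column supports of size at most $d+1$. Carathéodory's theorem justifies both. The total time is $(d\log n)^{O(d)}L^{O(1)}$. Now take $k=\lceil\sqrt s\,\rceil$. □

For quadratic programs, random sampling still improves on enumerating the $O(n^{\lfloor d/2\rfloor})$ faces when $d\ge6$. The proof combines Aldous' sample-then-descend method [3] with Seidel's proof of the asymptotic upper bound theorem [17].

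**Theorem 4.3.** *Fix $d$, and suppose that at most $d$ constraints of* (QP) *are tight at any feasible point. Then a KKT point can be found in $O(n^{1+\lfloor d/2\rfloor/2})$ expected arithmetic operations.*

**Proof.** We use that linear programs in fixed dimension take $O(n)$ operations [14]. Call a face a *candidate* if it contains a minimizer of $f$ over its affine hull, and call that minimum its *value*.

Let $h=\lfloor d/2\rfloor$. At any vertex, at least $d-h$ edges go lexicographically up, or at least $d-h$ go down. So each vertex is the first or last point of a face defined by $h$ constraints.

A *probe* chooses $h$ constraints and one of "first" and "last". It computes the corresponding vertex, and then the best candidate among the $2^d$ faces through it, together with a minimizer. The probe's value is that of this candidate, or $+\infty$ if the chosen face is empty. There are $U=2\binom nh$ probes, each costing $O(n)$ operations. Start from the best of $\lceil\sqrt U\rceil$ independent random probes, or from any vertex if all have infinite value.

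While the current point $x$ is not stationary, do the following. Minimize $\nabla f(x)^Tx'$ over the feasible region, and make an exact line search towards the solution. This strictly decreases $f$. Then, within the affine hull of the current minimal face, move towards a minimizer of $f$ if there is one, and otherwise along a ray on which $f$ does not increase. When a new constraint becomes tight, repeat in the smaller face. After at most $d$ such moves we are at a minimizer in a candidate.

Each round thus costs $O(n)$ operations and reaches a candidate of strictly smaller value. The expected number of probes better than all the sampled ones is at most $\sqrt U$. Every candidate reached contains the vertex of such a probe, and each vertex lies in $2^d$ faces. So the expected number of rounds is $O(\sqrt U)$. □

## 5. Concluding remarks

1. With $k=s$, Theorems 3.1 and 3.3 are polynomial-time reductions in the usual sense. They recover the hardness result of [6] for exact equilibria, and that of [8] for general polytopes; the latter paper also covers box constraints. Our reductions concern exact solutions, and Theorem 3.3 uses numbers of very different magnitudes. We prove nothing about solutions of low accuracy.

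2. The constant in Corollary 4.1 is small, and the true exponents are open. In particular, we do not know an analogue of Theorem 4.3 for games.

3. Our construction puts no constant bound on the number of negative eigenvalues of $H$. It remains to be determined how many negative eigenvalues a scheme like that of [1] can tolerate.

## References

[1] I. Adler and R. Shamir, "A randomized scheme for speeding up algorithms for linear and convex programming problems with high constraints-to-variables ratio," *Mathematical Programming* 61 (1993) 39–52.

[2] A.A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Mathematical Programming* 195 (2022).

[3] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Annals of Probability* 11 (1983).

[4] Y. Babichenko, C. Papadimitriou and A. Rubinstein, "Can almost everybody be almost happy?" *Proceedings of ITCS* (2016).

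[5] C.H. Bennett, "Logical reversibility of computation," *IBM Journal of Research and Development* 17 (1973).

[6] X. Chen, X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM* 56 (2009).

[7] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995).

[8] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs," *Proceedings of STOC* (2024).

[9] B. Gärtner, J. Matoušek, L. Rüst and P. Škovroň, "Violator spaces: structure and algorithms," *Discrete Applied Mathematics* 156 (2008).

[10] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, "Further collapses in TFNP," *Proceedings of CCC* (2022).

[11] D. Hermelin, C.-C. Huang, S. Kratsch and M. Wahlström, "Parameterized two-player Nash equilibrium," *Algorithmica* 65 (2013).

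[12] P. Hubáček and E. Yogev, "Hardness of continuous local search: query complexity and cryptographic lower bounds," *Proceedings of SODA* (2017).

[13] C. Knauer, S. König and D. Werner, "Fixed-parameter complexity and approximability of norm maximization," *Discrete & Computational Geometry* 53 (2015).

[14] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM* 31 (1984).

[15] R. Savani and B. von Stengel, "Unit vector games," *International Journal of Economic Theory* 12 (2016).

[16] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986).

[17] R. Seidel, "The upper bound theorem for polytopes: an easy proof of its asymptotic version," *Computational Geometry* 5 (1995).
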